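\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\ph}{\bar{\pi}}
\newcommand{\pl}{\underline{\pi}}

\begin{document}
\title{A Short Derivation of Optimal Portfolio Contracts for Bidding the Cloud}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cloud user who divides a job between an on-demand instance and a spot instance must choose both the division and the spot bid. Zhang, Ghosh and Aggarwal gave a formula for the optimum of this non-convex problem for a one-time request whose deadline is imposed in expectation and lies between half the execution time and the full execution time. We give a short proof: adding two of the constraints rules out all low bids at once, and a first-derivative test settles the rest. The spot prices are i.i.d., with a continuous positive density on an interval ending at the on-demand price. The density need not decrease.

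The printed formula needs two corrections, as exact examples show. One expression is expanded incorrectly, and a further threshold can be needed for very tight deadlines. We prove the corrected formula on the whole stated range. We also give short proofs of the other three optimal strategies of that paper. The two for long deadlines require feasibility of the stated strategy and a nonincreasing density, and one of them also requires a zero minimum price and a recovery time below one slot.
\end{abstract}

\begin{IEEEkeywords}
Cloud pricing, spot instance, deadline, surrogate constraint.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{loud} providers sell the same machine under contracts that differ in price and in reliability. A user whose job can run in parallel may hold two such contracts at once. This paper concerns the cheapest way of combining them under a deadline.

\subsection{Cloud Pricing Schemes}

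An \emph{on-demand instance} has a fixed price and is always available. In the auction model studied here, a \emph{spot instance} runs only while the user's bid is at least a fluctuating spot price, and the user is charged that price. A \emph{one-time request} ends at its first interruption. A \emph{persistent request} restarts, after a recovery period, whenever the price falls back below the bid.

\subsection{Research Challenges and Contributions}

Zhang, Ghosh and Aggarwal \cite{zga} optimize the bid jointly with the on-demand share of the job. Their main result, Proposition~1, treats a one-time request with expected guarantee (OTR-EG) whose deadline is shorter than the execution time. The difficulty is that the spot share is limited both by the length of an uninterrupted run and by the deadline. Which limit is tighter depends on the bid, and can change twice as the bid rises.

The proof in \cite[Appendices A--C]{zga} first bounds the mean spot price, argues that the on-demand share is at most one half, and deduces that the optimal bid is at least the median price. It then forms one reduced program for each limit. The first program takes two rounds of differentiation, the second takes another derivative and a sign estimate, and the case conditions are checked afterwards.

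We use the \emph{sum} of the two limits instead. It bounds the user's saving by an increasing function of the bid, and the bound is attained where the limits coincide. This paper offers the following.

\begin{itemize}
\item \textbf{A short proof}: Appendix~\ref{app1} proves the main result with no preliminary bound on the mean price, the share or the bid, no second reduced program, and no second differentiation. It needs a continuous positive price density, but not a decreasing one.

\item \textbf{The exact statement}: Proposition~1 of \cite{zga} is not correct as printed. After an algebraic slip is repaired, we prove that its strategy is the unique optimum whenever that strategy is defined and feasible. The same argument gives the optimum in the remaining cases. The assertion that the on-demand share is at most one half is false in general. We prove it for deadlines at least one slot above half the execution time and at most the execution time.

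\item \textbf{The companion results}: Propositions~2--4 of \cite{zga} each receive a proof of a few lines. For Propositions~2 and~4 we assume that the stated strategy is feasible and the density is nonincreasing. For Proposition~4 we also assume a zero minimum price and a recovery time below one slot, both of which the original proof uses.
\end{itemize}

\subsection{Related Literature}

\textbf{Portfolio Contract}: The problems and the form of their solutions come from \cite{zga}, which extends the spot bidding model of Zheng \emph{et al.} \cite{zheng}. All our references to \cite{zga} are to its arXiv version, and we know of no other proof of its main result. Two of our ingredients occur there. The summed inequality appears in its Appendix~B, where it serves only to compare the bid with the median. The first-order condition appears in its Appendix~C. Our new step is to use the summed inequality as a sharp bound on the objective.

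\textbf{Deadline-based cloud scheduling}: Wang, Hsieh and Chou \cite{whc} compute static bids under hard deadlines by dynamic programming. Wu \emph{et al.} \cite{wu} and Bhuyan \emph{et al.} \cite{bhuyan} study online switching between spot and on-demand instances. Their models differ from the present one.

\textbf{Optimization, Auctions and Bidding}: A nonnegative combination of constraints is a surrogate constraint in the sense of Glover \cite{glover}. For the two long-deadline results we take the acceptance probability as the variable, a standard device in auction theory; see, for example, \cite[Section 2.6]{kmm}.

Section~\ref{model} fixes the model and Section~\ref{strategies} states the results. Section~\ref{numerical} gives the counterexamples and Section~\ref{conclusion} concludes. The proofs, which rely on no result of the cited papers, are in the appendices.

\section{System Model}\label{model}

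Time is divided into slots of length $t_k>0$. A job has execution time $t_e>0$ and deadline $t_s>0$. The spot prices in different slots are i.i.d.\ on $[\pl,\ph]$, where $0\le\pl<\ph$ and $\ph$ is the on-demand price. They have distribution function $F$ and density $f$. Throughout, \emph{$f$ is continuous and positive on $(\pl,\ph)$}. This is weaker than the hypothesis $f'<0$ of \cite{zga}.

\begin{definition}
A strategy $(q,p)$ consists of an on-demand share $q\in[0,1]$ and a bid $p\in(\pl,\ph]$. Its \emph{spot work} is $w=(1-q)t_e$. Its \emph{saving} $S$ is $t_e\ph$ minus its expected cost.
\end{definition}

The bid $\pl$ is omitted because it is accepted with probability zero. We often suppress the argument $p$. The mean price paid in an accepted slot is
\[
m(p)=\frac1{F(p)}\int_{\pl}^{p}xf(x)\,dx<p .
\]
We also use
\begin{align*}
H(p)&=\int_{\pl}^{p}(p-x)f(x)\,dx=(p-m)F,\\
D(p)&=\int_{\pl}^{p}(\ph-x)f(x)\,dx=(\ph-m)F .
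\end{align*}
The integrals show that $H$ and $D$ are positive and strictly increasing on $(\pl,\ph]$. So is $m$, since the quotient rule gives
\begin{equation}\label{mprime}
m'=fH/F^2 .
\end{equation}
Table~\ref{symbols} collects the notation.

\begin{table}[t]
\centering
\caption{Notation}\label{symbols}
\begin{tabular}{|l|l|}
\hline
\textbf{Symbol}&\textbf{Meaning}\\ \hline
$p$, $q$&Bid, on-demand share\\ \hline
$w$, $S$&Spot work, saving\\ \hline
$\pl$, $\ph$&Lowest spot price, on-demand price\\ \hline
$t_e$, $t_s$&Execution time, deadline\\ \hline
$t_k$, $t_r$&Slot length, recovery time\\ \hline
$\tau$, $\rho$&$t_s+t_k$, \ $t_r/t_k$\\ \hline
$m(p)$&Mean accepted price\\ \hline
$W(p)$&Deadline minus mean waiting time\\ \hline
\end{tabular}
\end{table}

\section{User Bidding Strategies}\label{strategies}

The four propositions below are numbered as their counterparts in \cite{zga}.

\subsection{OTR-EG}

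A one-time request waits $t_k(1/F-1)$ on average before it starts. It then runs for $t_k/(1-F)$ on average, which is read as $+\infty$ when $F=1$. The problem posed in \cite{zga} is
\begin{align*}
\text{(P1)}\quad\min\quad& qt_e\ph+(1-q)t_e\,m(p)\\
\text{subject to}\quad&(1-q)t_e\le t_k/(1-F(p)),\\
&t_k(1/F(p)-1)+(1-q)t_e\le t_s,\\
&qt_e\le t_s .
\end{align*}
Put $\tau=t_s+t_k$ and
\begin{align*}
W(p)&=\tau-t_k/F(p),\\
\psi_1(p)&=t_k\,m(p)+W(p)H(p),\\
\psi_2(p)&=\tau F(p)(1-F(p))-t_k .
\end{align*}
For $t_s\ge t_e/2$ we define three thresholds.
\begin{itemize}
\item $p_1$ is the unique solution of $\psi_1(p)=t_k\ph$. If $t_s<t_k$ there is none, and we set $p_1=\ph$.
\item $p_2$ is the root of $\psi_2$ with $F\ge\frac12$. If $t_s<3t_k$ there is none, and we set $p_2=\pl$.
\item $p_3=F^{-1}\bigl(t_k/(2t_s-t_e+t_k)\bigr)$, so that $W(p_3)=t_e-t_s$.
\end{itemize}

\begin{proposition}\label{prop1}
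If $t_e/2\le t_s\le t_e$, then (P1) has the unique optimal strategy
\[
p^*=\max\{p_1,p_2,p_3\},\qquad q^*=1-\frac{W(p^*)}{t_e}.
\]
If also $t_s\ge3t_k$ and $2t_s-t_e\ge t_k$, then
\begin{equation}\label{twoterm}
p^*=\max\{\psi_1^{-1}(t_k\ph),\ \psi_2^{-1}(0)\},
\end{equation}
where $\psi_2$ is inverted on $F\ge\frac12$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app1}.
\end{proof}

At $p_1$, the gain from a shorter wait balances the higher mean price. From $p_2$ on, an average run is long enough to reach the deadline. From $p_3$ on, the spot instance has time for all the work that the on-demand instance cannot finish.

Formula \eqref{twoterm}, with the same $q^*$, is Proposition~1 of \cite{zga}, up to two corrections.

First, the function printed as $\psi_1$ in \cite[(11)]{zga} is
\begin{equation}\label{printed}
\begin{split}
\tilde\psi_1&=2t_km+2pt_sF-pt_s-\tau Fm\\
&=\psi_1-(t_s-t_k)\,p\,(1-F).
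\end{split}
\end{equation}
This is a slip in an expansion. The function $g$ whose zero is sought in \cite[Appendix C]{zga} is exactly our $\psi_1-t_k\ph$.

Second, the conditions $t_s\ge3t_k$ and $2t_s-t_e\ge t_k$ are used in that appendix but are missing from the statement. Without the former, $\psi_2^{-1}(0)$ does not exist. Without the latter, the bid \eqref{twoterm} can lie below $p_3$, where no strategy is feasible. By Proposition~\ref{prop1}, \eqref{twoterm} gives the optimum in every case in which it is defined and feasible.

The median bound, on which the original proof depends, now comes afterwards.

\begin{claim}\label{claim1}
If $t_e/2\le t_s\le t_e$, the optimum of (P1) satisfies $F(p^*)\ge\frac12$ and
\[
0\le q^*-\Bigl(1-\frac{t_s}{t_e}\Bigr)\le\frac{t_k}{t_e}.
\]
In particular, $q^*\le\frac12$ if also $t_s\ge t_e/2+t_k$.
\end{claim}
\begin{proof}
See Appendix~\ref{appc}.
\end{proof}

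\begin{proposition}\label{prop2}
Let $f$ be nonincreasing and $t_s>t_e>t_k$. The strategy
\[
q^*=0,\qquad p^*=F^{-1}(1-t_k/t_e)
\]
is the unique optimum of (P1) whenever it is feasible, that is, whenever $t_s\ge t_e+t_k^2/(t_e-t_k)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app2}.
\end{proof}

The original proof supposes $t_s-t_e\ge t_k$ and $t_e\ge2t_k$ \cite[Appendix D]{zga}. These conditions imply feasibility.

\subsection{PR}

A persistent request (PR) loses a recovery time $t_r\ge0$ at each restart. With $\rho=t_r/t_k$, the model of \cite{zga} has it complete work at the rate
\[
\psi_3(p)=F(p)\bigl[1-\rho(1-F(p))\bigr].
\]
Its total time is $T=(1-q)t_e/\psi_3(p)$, and the problem is
\begin{align*}
\text{(P3)}\quad\min\quad&qt_e\ph+T\,F(p)\,m(p)\\
\text{subject to}\quad&T\le t_s,\quad qt_e\le t_s,\quad\rho(1-F(p))<\tfrac12 .
\end{align*}

\begin{proposition}\label{prop3}
If $t_e/2\le t_s\le t_e$, then (P3) has the unique optimal strategy $p^*=\ph$, $q^*=1-t_s/t_e$.
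\end{proposition}
\begin{proof}
See Appendix~\ref{app3}.
\end{proof}

By Claim~\ref{claim1}, the optimal shares for OTR-EG and PR differ by at most $t_k/t_e$ in this range. This recovers Lemma~8 of \cite{zga}.

\begin{proposition}\label{prop4}
Let $f$ be nonincreasing, $\pl=0$, $t_r<t_k$ and $t_s>t_e$. The strategy
\[
q^*=0,\qquad p^*=\psi_3^{-1}(t_e/t_s)
\]
is the unique optimum of (P3) whenever it is feasible, that is, whenever $\rho(1-F(p^*))<\frac12$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app4}.
\end{proof}

The statement in \cite{zga} omits the conditions on $\pl$ and $t_r$. Its proof, however, uses $t_r<t_k$ and the inequality $F(p)\ge pf(p)$ for all bids, which forces $\pl=0$ on letting $p\downarrow\pl$. We make no assertion for $\pl>0$.

\section{Numerical Studies}\label{numerical}

Two exact examples show that the corrections are necessary.

\subsection{Distribution of Spot Price}

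Take $f(x)=2(1-x)$ on $[0,1]$, which satisfies $f'<0$. Let $t_k=15$ and $t_s=61$. At $p=\frac12$,
\[
F=\tfrac34,\quad m=\tfrac29,\quad H=\tfrac5{24},\quad W=56 .
\]
Hence $\psi_1(\frac12)=15=t_k\ph$ and $\psi_2(\frac12)=-\frac34$, so $p_2<p_1=\frac12$.

\subsection{Impact of the Two Corrections}

For $t_e=100$ we have $F(p_3)=\frac{15}{37}<\frac34$, so the unique optimal bid is $\frac12$. By \eqref{printed}, $\tilde\psi_1<\psi_1\le15$ on $(0,\frac12]$. The printed formula therefore gives a bid above $\frac12$, which is not optimal.

For $t_e=120$, formula \eqref{twoterm} leaves $120-56=64>t_s$ units of work to the on-demand instance, and so misses the deadline. The optimum is at $p_3$, where $F=\frac{15}{17}$ and $W=59$. Thus $q^*=\frac{61}{120}>\frac12$, which also refutes the bound $q^*\le\frac12$ in Claim~1 of \cite{zga}.

\section{Conclusions and Future Work}\label{conclusion}

For deadlines between $t_e/2$ and $t_e$, the interruption and deadline constraints of (P1) need not be treated as separate programs. Their sum disposes of the bids below $p_2$, and above $p_2$ the interruption constraint is redundant. We have not treated the model with penalties, which \cite{zga} handles numerically. It would be interesting to know whether a similar bound locates its global optimum.

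\appendices

\section{Proof of Proposition~\ref{prop1}}\label{app1}

Problem (P1) maximizes $S=w(\ph-m)$ subject to
\begin{align}
w(1-F)&\le t_k,\label{a}\\
wF&\le\tau F-t_k\qquad(\text{that is, }w\le W),\label{b}\\
w&\ge t_e-t_s .\label{c}
\end{align}
These imply $0\le w\le t_e$, because $W\le t_s\le t_e$. As $W$ is strictly increasing, \eqref{b} and \eqref{c} force $p\ge p_3$. Moreover,
\begin{equation}\label{gap}
(1-F)W-t_k=\psi_2/F ,
\end{equation}
and $\psi_2\le0$ for $p\ge p_2$. So $w=W(p)$ is feasible for every $p\ge p_0:=\max\{p_2,p_3\}$.

\emph{Bids below $p_0$.} If a feasible strategy has $p<p_0$, then $p_0=p_2>\pl$, so $p_0$ is a root of $\psi_2$. Adding \eqref{a} and \eqref{b} gives $w\le\tau F$. Therefore
\[
S\le\tau(\ph-m)F=\tau D(p)<\tau D(p_0).
\]
By \eqref{gap}, the bid $p_0$ with $w=W(p_0)$ makes both \eqref{a} and \eqref{b} equalities, so it saves exactly $\tau D(p_0)$. It thus beats every lower bid.

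\emph{Bids from $p_0$ on.} Since $m<\ph$, the unique best $w$ is $W(p)$. From $W'=t_kf/F^2$ and \eqref{mprime},
\[
\frac{d}{dp}\bigl[(\ph-m)W\bigr]=\frac{f}{F^2}\,(t_k\ph-\psi_1).
\]
On the initial interval where $W\le0$, we have $\psi_1\le t_km<t_k\ph$. After it, $\psi_1=t_km+WH$ increases strictly, because $m$, $W$ and $H$ are positive and strictly increasing. Finally, $\psi_1(\ph)-t_k\ph=(t_s-t_k)(\ph-m(\ph))$. Hence $p_1$ is well defined, and the derivative is positive below $p_1$ and negative above it. The unique maximum on $[p_0,\ph]$ is therefore at $\max\{p_0,p_1\}$, as claimed.

If $t_s\ge3t_k$ and $2t_s-t_e\ge t_k$, then $F(p_3)\le\frac12\le F(p_2)$, which gives \eqref{twoterm}.\hfill$\square$

\section{Proof of Claim~\ref{claim1}}\label{appc}

If $t_s\ge3t_k$, then $F(p_2)\ge\frac12$. If $t_s<t_k$, then $F(p_1)=1$. Otherwise, at $p_1$ we have $WH=t_k(\ph-m)>0$ and $0<H\le(\ph-m)F$. Hence $t_k\le WF=\tau F-t_k$, and $F(p_1)\ge2t_k/\tau>\frac12$.

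In all cases $F(p^*)\ge\frac12$. So $t_s-t_k\le W(p^*)\le t_s$, which gives the bounds on $q^*$.\hfill$\square$

\section{Proof of Proposition~\ref{prop2}}\label{app2}

The stated strategy has mean wait $t_k^2/(t_e-t_k)$, which gives the feasibility condition. Take $u=F(p)$ as the variable. As $f$ is nonincreasing, $F^{-1}$ is convex, and hence so is
\begin{equation}\label{convex}
m=\int_0^1F^{-1}(us)\,ds
\end{equation}
as a function of $u$. Thus $d(u)=\ph-m$ is concave, positive and strictly decreasing on $(0,1]$.

Let $u^*=1-t_k/t_e$. For $u<u^*$, concavity and $d(1)>0$ give $d(u^*)>\frac{1-u^*}{1-u}\,d(u)$. By \eqref{a},
\[
S\le\frac{t_k\,d(u)}{1-u}<\frac{t_k\,d(u^*)}{1-u^*}=t_e\,d(u^*).
\]
For $u\ge u^*$ we have $S=w\,d(u)\le t_e\,d(u^*)$, with equality exactly when $w=t_e$ and $u=u^*$.\hfill$\square$

\section{Proof of Proposition~\ref{prop3}}\label{app3}

A feasible strategy has $0\le T\le t_s$ and $w=T\psi_3\le TF$. So
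\[
S=w\ph-TFm\le T\,D(p)\le t_s\,D(\ph).
\]
Equality holds throughout exactly when $p=\ph$ and $T=t_s$. Then $w=t_s$, which is feasible because $t_e/2\le t_s\le t_e$.\hfill$\square$

\section{Proof of Proposition~\ref{prop4}}\label{app4}

Again put $u=F(p)$. Since $\rho<1$, the rate $\psi_3=(1-\rho)u+\rho u^2$ increases strictly from $0$ to $1$. The saving is $S=TB$, where
\[
B=\ph\psi_3-\int_0^uF^{-1}(s)\,ds .
\]
Convexity of $F^{-1}$ and $\pl=0$ give $F^{-1}(u)\le\ph u$. Hence
\[
\frac{dB}{du}\ge\ph\bigl[(1-\rho)(1-u)+\rho u\bigr]>0\qquad(0<u<1),
\]
and $B$, which vanishes at $0$, is positive and strictly increasing on $(0,1]$. By \eqref{convex}, $m$ is convex in $u$ and vanishes at $0$, so $m/u$ is nondecreasing. Therefore
\[
\frac{B}{\psi_3}=\ph-\frac mu\cdot\frac{u}{1-\rho+\rho u}
\]
is strictly decreasing.

Every feasible strategy has $T\le t_s$ and $T\le t_e/\psi_3$, so
\[
S\le\min\{t_sB,\ t_eB/\psi_3\}.
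\]
The first bound increases strictly, the second decreases strictly, and they meet where $\psi_3=t_e/t_s$. Their common value there is attained by the stated strategy and by no other.\hfill$\square$

\end{document}
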